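\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}

\title{Detecting changes in slope with an $L_0$ penalty is strongly NP-hard with two noise variances or with missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CPOP algorithm finds the continuous piecewise-linear function that minimises a weighted residual sum of squares plus a constant for each change in slope. Its pruning rules preserve exactness, but give no polynomial bound on the running time. We show that, unless $\mathrm P=\mathrm{NP}$, no exact algorithm has such a bound, even when each observation carries only a bounded number of bits. The problem is NP-complete for equally spaced data from a fixed finite set of integers, with a fixed penalty, when all but an arbitrarily small fraction of the observations have the same variance. The remaining observations can have any one prescribed second variance, or be missing. The same construction gives a periodic series on which CPOP stores exponentially many segmentations. For complete data with a single variance we prove NP-completeness when the penalty for a segment may depend on its location.
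\end{abstract}

\section{Introduction}

Many time-series are well described by a mean that is continuous and piecewise linear. A natural estimate of such a mean minimises the residual sum of squares plus a penalty for each change in slope. Without the continuity constraint, dynamic programming solves this problem in quadratic time \cite{Jackson}. With it, adjacent segments share a parameter, and the recursion has to be run on functions of that parameter.

Maidstone, Fearnhead and Letchford \cite{MFL} carry this out in their CPOP algorithm. Their two theorems show that functional pruning and inequality based pruning never discard the optimal segmentation. They find the algorithm to be fast on simulated data, and leave open whether the underlying problem is NP-hard. Fearnhead and Grose \cite{FG} extend the criterion and the algorithm to unequal variances and uneven sampling. We ask whether stronger pruning, or any other exact method, could add a polynomial running time to the guarantee of exactness. For the criterion of \cite{FG} the answer is no, unless $\mathrm P=\mathrm{NP}$, and this remains so under an arbitrarily small departure from the setting of \cite{MFL}.

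There is a range of related work. Troeng and F\"alt \cite{TF} give a similar exact algorithm, conjecture that it stores only linearly many quadratics, and pose its polynomial complexity as an open question. Later methods restrict the fitted values to a finite set \cite{Runge}, use mixed-integer programming \cite{NDX}, or extend the pruning rules \cite{Grantham}. Narula and Dey \cite{ND} give polynomial algorithms for one continuously varying changepoint and leave the case of many changepoints open. Hardness is known for broader classes of problems. These include $L_0$-penalised inverse problems \cite{WS} and quadratic programs with indicator variables and a banded matrix \cite[Section 3]{FaG}. In \cite{BC}, Subset Sum is used to show that some structured problems with indicators are weakly NP-hard. These results do not cover the fixed design of the change-in-slope problem.

Our main result is hardness in the strong sense. A reduction that writes large integers into the data, the weights or the sampling times leaves room for an algorithm that is polynomial in the length and the magnitude of the data. Such an algorithm would be adequate for measurements of bounded precision. We rule it out, by building every instance from a fixed finite list of pieces. Each piece has many exactly tied segmentations, and moves the fitted value at its right-hand end according to which one is used. The fitted value then acts as a register of unbounded precision.

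Several of our tools are borrowed. Completing squares with a Riccati recursion, and telescoping the resulting inequalities, is standard in control theory \cite{Willems}. Certifying a fit through its twice-integrated residual comes from convex regression \cite{GJW}. Reachability for affine maps, and its links with digit expansions and Subset Sum, is studied in \cite{BHO,JK}.

The paper is arranged as follows. Section \ref{sec:model} defines the problem. Section \ref{sec:hard} states the main theorem, describes the reduction, and gives the consequence for CPOP. Section \ref{sec:equal} treats equal variances, and Section \ref{sec:disc} sets out what remains open. Proofs are in the appendices.

\section{Model Definition}\label{sec:model}

We have data $y_1,\ldots,y_n$ at times $1,\ldots,n$, with known weights $w_t\ge0$. The weight $w_t$ is the reciprocal of the variance of $y_t$, and $w_t=0$ means that $y_t$ is missing. For a set of changepoints $\tau\subseteq\{1,\ldots,n-1\}$, let $V_\tau$ be the space of continuous functions on $[0,n]$ that are linear between changepoints. We use the same notation on other intervals. The aim is to minimise
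\begin{equation}\label{eq:cost}
\sum_{t=1}^n w_t\{y_t-\theta(t)\}^2+\beta|\tau|
\end{equation}
over $\tau$ and $\theta\in V_\tau$. This is criterion (2) of \cite{FG} on a regular grid. With constant weights it is the criterion of \cite{MFL} with no segment-length penalty.

The \emph{decision problem} asks whether the minimum is at most a given rational number $q$. It is in NP, since for a given $\tau$ the best $\theta$ solves a rational linear system. We will reduce from Subset Sum, which asks whether some subset of the positive integers $v_1,\ldots,v_m$ has sum $T$.

\section{Hardness of Minimising the Penalised Cost}\label{sec:hard}

\begin{theorem}\label{thm:main}
Fix a rational $\omega\ge0$ with $\omega\ne1$, and fix $\varepsilon>0$. There are positive integers $Y$ and $\beta$ such that the decision problem for \eqref{eq:cost} is NP-complete when restricted to this $\beta$ and to data with
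\[
y_t\in\{0,1,\ldots,Y\},\qquad w_t\in\{1,\omega\},\qquad \#\{t:w_t=\omega\}\le\varepsilon n .
\]
Under the exponential time hypothesis, no algorithm minimises \eqref{eq:cost} for all such data in time $2^{o(\sqrt n)}$.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:main}.

\medskip
Thus, unless $\mathrm P=\mathrm{NP}$, there is no exact algorithm with running time $O(n^{F(Y,\beta)})$, whatever the function $F$. Taking $\omega=0$ gives strong NP-hardness for ordinary unweighted least squares at integer sampling times. The proof also applies if the number of changepoints is prescribed instead of penalised, or if changepoints must lie at observed times.

The reduction has three parts. We first rewrite Subset Sum as a computation that uses finitely many kinds of step. We then realise each step by a short stretch of data. Lastly we show that these stretches behave as intended when they are joined.

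\subsection{Arithmetic with Bounded Digits}

Fix the pairwise coprime integers
\[
g=225^4,\qquad B=(3g+2)(2g+1),\qquad K=(3gB+2)(2gB+1).
\]
A \emph{digit vector} is $d=(d_0,\ldots,d_{K-1})$ with integer entries in $[-K,K]$. A \emph{program} acts on a real register $z$, which starts at $0$. It is a list of instructions of the following kinds.
\begin{itemize}
\item Multiply $z$ by $g/B$, or multiply $z$ by $gB/K$.
\item A \emph{group} $d^1,\ldots,d^r$ of digit vectors. One index $k\in\{0,\ldots,K-1\}$ is chosen for the whole group, and then $z\leftarrow(z+d^i_k)/g$ is applied for $i=1,\ldots,r$.
\end{itemize}
The \emph{size} of a program is its total number of multiplications and digit vectors. It \emph{accepts} if some choice of indices leaves $z=0$ at the end.

\begin{lemma}\label{lem:prog}
From a Subset Sum instance with $m$ items, all of whose numbers have at most $b$ bits, we can compute in polynomial time a program of size $O(m(b+\log m))$ that accepts if and only if the instance has a solution.
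\end{lemma}
\noindent{\bf Proof:} See Appendix \ref{app:prog}.

\medskip
Every instruction is a contraction, so the influence of early choices on the size of $z$ decays quickly. The idea is to keep the partial sum in the numerator of $z$, modulo a power of $g$, where it is not lost.

\subsection{Cells}\label{sec:cells}

A \emph{cell} is a run of observations, at the times in some interval $(b,b']$. For a set $\tau$ of changepoints strictly inside the cell, let $\cC_\tau(\phi,\psi)$ be the least cost of the cell, including its penalties, given $\theta(b)=\phi$ and $\theta(b')=\psi$. Each of our cells has one or more distinguished sets $\tau_k$, called its \emph{options}, for which
\begin{equation}\label{eq:cell}
\cC_{\tau_k}(\phi,\psi)=\cC^*+U_k(\phi)-U'_k(\psi)+\alpha_k\bigl\{\psi-c'_k-\lambda_k(\phi-c_k+\eta d_k)\bigr\}^2 .
\end{equation}
Here $\cC^*$ depends only on the cell, $|d_k|\le K$, and
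\[
U_k(\phi)=P_k(\phi-c_k)^2+E_k
\]
is attached to the left boundary. Primes denote the corresponding quantities at the right boundary. Adjacent cells use the same functions at their common boundary. Every $\tau$ that is not an option must satisfy
\begin{equation}\label{eq:gap}
\cC_\tau(\phi,\psi)\ge \cC^*+\Delta\quad\text{for all }\phi,\psi .
\end{equation}

Boundaries are of two types. At a \emph{free} boundary, $c_k=E_k=0$ and $P_k$ does not depend on $k$. At a \emph{linked} boundary, $c_k=k\rho$ and $|E_k|\le\eta^2$. The positive constants $\Delta$, $\rho$ and $\eta$ are common to all cells. We call $(P_k,P'_k,\lambda_k,\alpha_k)$ the \emph{shape} of an option, and $\lambda_k$ its \emph{multiplier}. We require that $P_k,P'_k,\alpha_k>0$, that $|\lambda_k|\le1/2$, and that the quadratic part of \eqref{eq:cell} is positive definite.

\begin{proposition}\label{prop:cells}
Given $\omega$ and $\varepsilon$, there are rationals $\beta\ge\Delta>0$, $\rho>0$ and $P^\circ>0$, and a finite list of shapes, such that the following cells exist for every sufficiently small rational $\eta>0$.
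\begin{enumerate}
\item[(a)] For each of the numbers $g/B$ and $gB/K$, a pair of cells whose multipliers have that product. Each cell has one option, free boundaries and $d=0$.
\item[(b)] For each digit vector $d$, a \emph{block} of four cells. Each cell has $K$ options of three changepoints. The first cell uses $d$ and the others use $0$. For every $k$ the four multipliers have product $1/g$. The three inner boundaries are linked, and each outer boundary can be chosen to be free or linked.
\end{enumerate}
At the outer boundaries of each pair and block, $P_k=P^\circ$ and $E_k=0$. All data and all the $\cC^*$ are rational. In each cell the weights lie in $\{1,\omega\}$, with at most a fraction $\varepsilon$ equal to $\omega$. The weight is $1$ at the first three and last three times, and at the changepoints of the options.
\end{proposition}
\noindent{\bf Proof:} See Appendix \ref{app:cells}.

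\medskip
What matters is that the contraction $1/g$ of a block was fixed before the number of options $K$. Lemma \ref{lem:prog} needs $K$ to be much larger than $g$.

\subsection{Joining Cells}

When we add \eqref{eq:cell} over consecutive cells, the functions $U_k$ cancel and a sum of squares remains. The next result says that no other segmentation does better, however long the chain.

\begin{lemma}\label{lem:chain}
Fix $\rho,\Delta>0$ and a finite list of shapes. There is $\gamma\in(0,\Delta)$ such that the following holds for all sufficiently small $\eta$. Take any chain of $J$ cells whose first and last boundaries are free, and let $P$ be the coefficient at the last boundary. For any changepoint sets $\tau^1,\ldots,\tau^J$ and any boundary values $\phi_0,\ldots,\phi_J$,
\begin{equation}\label{eq:chain}
\sum_{j=1}^J\bigl\{\cC_{\tau^j}(\phi_{j-1},\phi_j)-\cC_j^*\bigr\}+\min\{\gamma,P\phi_J^2\}\ge0 .
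\end{equation}
Equality holds if and only if $\phi_0=0$, every $\tau^j$ is an option, the index of the option is the same on both sides of each linked boundary, and the square in \eqref{eq:cell} vanishes in every cell.
\end{lemma}
\noindent{\bf Proof:} See Appendix \ref{app:chain}.

\medskip
In the case of equality, write the fitted value at an outer boundary of a pair or block as $c_k+\eta z$. A pair then performs one of the two multiplications on $z$. A block performs $z\leftarrow(z+d_k)/g$, and a run of linked blocks performs a group.

\subsection{Computational Cost of CPOP}

Let $f^t_\tau(\phi)$ be the least cost of $y_1,\ldots,y_t$ with changepoints $\tau$ and $\theta(t)=\phi$, and let $f^t=\min_\tau f^t_\tau$. Functional pruning in \cite{MFL} keeps the $\tau$ that attain $f^t(\phi)$ for some $\phi$. Inequality based pruning removes those whose least cost exceeds $\min f^t$ by more than $2\beta$. The following limit on these rules needs no complexity assumption.

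\begin{theorem}\label{thm:cpop}
For each $\omega$ and $\varepsilon$ as in Theorem \ref{thm:main}, there is a penalty $\beta$ and a periodic sequence $(y_t,w_t)$ of the kind described there, with period $L$ say, with the following property. At time $t=jL$ there are $g^j$ values of $\phi$ for which $f^t(\phi)<\min f^t+\beta$, and no $\tau$ attains $f^t(\phi)$ at two of them.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:cpop}.

\medskip
So on this one series CPOP holds at least $g^{t/L}$ quadratics at the end of each period.

\section{Equal Variances}\label{sec:equal}

The second weight is used above only to make certain quadratic identities exact. With $w_t=1$ throughout, these identities become Diophantine equations in the segment lengths. They do have solutions. We write $p\xrightarrow{s}p'$ when $s\ge2$ is an integer, $1<p<s$, $p'>1$ and
\begin{equation}\label{eq:arrow}
\frac{s^2-1}{s-p}+\frac{s^2-1}{s+p'}=3s .
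\end{equation}
Substitution verifies the three paths
\begin{align*}
\mathsf A:\quad&71\xrightarrow{134}\tfrac{253}{13}\xrightarrow{37}\tfrac{49}{11}\xrightarrow{7}\tfrac{77}{5}\xrightarrow{28}\tfrac{133}{17},\\
\mathsf B:\quad&71\xrightarrow{141}\tfrac{281}{139}\xrightarrow{3}\tfrac{47}{7}\xrightarrow{11}13\xrightarrow{22}\tfrac{635}{37}\xrightarrow{27}77\xrightarrow{153}\tfrac{305}{151}\xrightarrow{3}\tfrac{203}{31}\\
&\phantom{71}\xrightarrow{12}\tfrac{335}{127}\xrightarrow{4}\tfrac{637}{57}\xrightarrow{21}\tfrac{161}{51}\xrightarrow{5}\tfrac{221}{31}\xrightarrow{11}49\xrightarrow{97}\tfrac{193}{95}\xrightarrow{3}\tfrac{133}{17},\\
\mathsf C:\quad&\tfrac{133}{17}\xrightarrow{13}\tfrac{38}{3}\xrightarrow{22}\tfrac{226}{19}\xrightarrow{19}\tfrac{719}{19}\xrightarrow{71}\tfrac{709}{61}\xrightarrow{21}\tfrac{121}{19}\xrightarrow{11}\tfrac{77}{13}\xrightarrow{9}71 .
\end{align*}
Thus $\mathsf{AC}$ and $\mathsf{BC}$ are different cycles through $71$. Traversing them in either order gives two segmentations of one interval that can serve as options.

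\begin{theorem}\label{thm:equal}
Write $0=t_0<t_1<\cdots<t_{|\tau|+1}=n$ for the changepoints together with the two ends. Suppose that the input consists of rational data and a table of non-negative rational penalties $h(s,t)$. Then the decision problem for
\[
\sum_{t=1}^n\{y_t-\theta(t)\}^2+\sum_{i=0}^{|\tau|}h(t_i,t_{i+1})
\]
is NP-complete.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:equal}.

\medskip
The recursion and the functional pruning of \cite{MFL} apply unchanged to such penalties. Unlike Theorem \ref{thm:main}, this result uses numbers with polynomially many bits.

\section{Discussion}\label{sec:disc}

We have shown that exact change-in-slope detection is hard on a regular grid, with bounded integer data and a fixed penalty, as soon as two different weights are allowed. The difficulty therefore does not come from large numbers, widely differing variances or highly irregular sampling.

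We have not settled the case in which the weights are all equal and the penalty is also independent of location, which is the exact form of the question in \cite{MFL}. Theorem \ref{thm:main} relaxes only the first of these conditions, and Theorem \ref{thm:equal} only the second. Unless $\mathrm P=\mathrm{NP}$, a polynomial algorithm for that case would have to rely on both.

Our constants are very large, and the instances contain ties that are broken by exponentially small amounts. The results concern exact minimisation in the worst case. They do not conflict with the good performance of CPOP on noisy data, and they do not exclude fast approximation.

\begin{thebibliography}{99}\small
\bibitem{BC} D.~Bienstock and T.~Chen (2024). Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722.
\bibitem{BHO} U.~Boker, T.~A.~Henzinger and J.~Otop (2015). The target discounted-sum problem. \emph{Proceedings of LICS 2015}.
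\bibitem{CLRS} T.~H.~Cormen, C.~E.~Leiserson, R.~L.~Rivest and C.~Stein (2009). \emph{Introduction to Algorithms}, 3rd edition. MIT Press.
\bibitem{FaG} S.~Fattahi and A.~G\'omez (2026). Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.
\bibitem{FG} P.~Fearnhead and D.~Grose (2022). cpop: Detecting changes in piecewise-linear signals. arXiv:2208.11009.
\bibitem{Grantham} M.~Grantham (2026). GRACE: A general, exact changepoint calculus. arXiv:2609.28831.
\bibitem{GJW} P.~Groeneboom, G.~Jongbloed and J.~A.~Wellner (2001). Estimation of a convex function: characterizations and asymptotic theory. \emph{Annals of Statistics} 29, 1653--1698.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 512--530.
\bibitem{JK} S.~Jaax and S.~Kiefer (2019). On affine reachability problems. arXiv:1905.05114.
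\bibitem{Jackson} B.~Jackson et al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters} 12, 105--108.
\bibitem{MFL} R.~Maidstone, P.~Fearnhead and A.~Letchford (2017). Detecting changes in slope with an $L_0$ penalty. arXiv:1701.01672.
\bibitem{ND} A.~Narula and S.~S.~Dey (2026). Polynomial-time solvability of the multi-dimensional slope change problem. arXiv:2611.18547.
\bibitem{NDX} A.~Narula, S.~S.~Dey and Y.~Xie (2026). Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947.
\bibitem{Runge} V.~Runge et al. (2020). Change-in-slope optimal partitioning algorithm in a finite-size parameter space. arXiv:2012.11573.
\bibitem{Serre} J.-P.~Serre (1973). \emph{A Course in Arithmetic}. Springer.
\bibitem{TF} O.~Troeng and M.~F\"alt (2018). A refined algorithm for curve fitting by segmented straight lines. arXiv:1806.11041.
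\bibitem{WS} A.~Weinmann and M.~Storath (2015). Iterative Potts and Blake--Zisserman minimization for the recovery of functions with discontinuities from indirect measurements. \emph{Proceedings of the Royal Society A} 471.
\bibitem{Willems} J.~C.~Willems (1971). Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Transactions on Automatic Control} 16, 621--634.
\end{thebibliography}

\appendix

\section{Identities for Quadratic Costs}\label{app:quad}

Let $\mu$ be a finite measure on $(0,L]$, with inner product $\ip{\cdot}{\cdot}$, and suppose that $\|\cdot\|$ is a norm on $V_\tau$. Then
\[
G_\tau(\phi,\psi)=\min\{\|\theta\|^2:\theta\in V_\tau,\ \theta(0)=\phi,\ \theta(L)=\psi\}
\]
is a positive definite quadratic form. If the projection $\hat\theta$ of $y$ onto $V_\tau$ has end values $(l,r)$, then the least value of $\|y-\theta\|^2$ with end values $(\phi,\psi)$ is
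\begin{equation}\label{eq:proj}
\|y\|^2-\|\hat\theta\|^2+G_\tau(\phi-l,\psi-r).
\end{equation}

For $P,P'>0$, we say that $\tau$ has \emph{transfer} $(P,P',\lambda)$ if some $\nu\in V_\tau$ has $\nu(0)=1$, $\nu(L)=\lambda$ and
\begin{equation}\label{eq:transfer}
\ip{\nu}{\theta}=P\theta(0)-P'\lambda\theta(L)\qquad\text{for all }\theta\in V_\tau .
\end{equation}
This says that $\nu$ is in the kernel of the form $\|\theta\|^2-P\theta(0)^2+P'\theta(L)^2$. Subtracting $\theta(0)\nu$ from $\theta$ gives
\begin{equation}\label{eq:square}
G_\tau(\phi,\psi)=P\phi^2-P'\psi^2+\alpha(\psi-\lambda\phi)^2,\qquad \alpha=G_\tau(0,1)+P'>0 .
\end{equation}
Transfers $(P,P',\lambda)$ and $(P',P'',\lambda')$ on adjacent intervals combine to give $(P,P'',\lambda\lambda')$, by joining $\nu$ to $\lambda\nu'$.

Our reference measure is $\mu_0=6\,dt$. Under $\mu_0$, linear functions on $[0,s]$ with end values $(1,\lambda)$ and $(\phi,\psi)$ have inner product $s\{(2+\lambda)\phi+(1+2\lambda)\psi\}$. So for any $P'>0$ a single segment of length $s$ has the transfer given by
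\begin{equation}\label{eq:riccati}
u=2+P'/s,\qquad P=s(2-1/u),\qquad \lambda=-1/u .
\end{equation}
In particular, under $\mu_0$ the function $\nu$ has exactly one zero inside each segment. Two cases of \eqref{eq:riccati} will be needed.
\begin{itemize}
\item For $a>0$, segments of lengths $5(3a+2)/(2a+1)$ and $15a$, in that order and with $P'=15$ at the right end, have $u=3a+2$ and $u=2+1/a$. Their combined transfer is
\begin{equation}\label{eq:pair}
\Bigl(15,\ 15,\ \frac{a}{(3a+2)(2a+1)}\Bigr).
\end{equation}
\item On $[0,28]$, the changepoints $\bar a=(9,14,23)$ give lengths $9,5,9,5$. With $P'=15$ they have $u=3,5,3,5$ and transfer $(15,15,1/225)$.
\end{itemize}
Four copies of the second case have transfer $(15,15,1/g)$. We can move their changepoints without altering this.

\begin{lemma}\label{lem:geom}
There are two non-zero linear forms on $\mathbb R^3$ with the following property. Let $a(x)$ be a smooth curve with $a(0)=\bar a$, such that neither form vanishes at $a'(0)$. Then there are smooth functions $x_1,\ldots,x_4$, with $x_j(0)=0$ and $x_j'(0)\ne0$, such that four consecutive intervals of length $28$ with changepoints $a(x_1(\sigma)),\ldots,a(x_4(\sigma))$ have combined transfer $(15,15,1/g)$ under $\mu_0$ for all small $\sigma$.
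\end{lemma}
\begin{proof}
On one interval, regard $P$ and $\ell=-\log\lambda$ as functions of the changepoints and of $P'$. At the base point, differentiating \eqref{eq:riccati} gives
\begin{align*}
s=9:&\quad dP=(14\,ds+dP')/9, & d\log u&=(dP'-ds)/27,\\
s=5:&\quad dP=(42\,ds+dP')/25, & d\log u&=(dP'-3\,ds)/25 .
\end{align*}
Hence, for the whole interval,
\[
\frac{\partial(P,\ell)}{\partial a_1}=\Bigl(\frac{308}{225},\frac{14}{675}\Bigr),\qquad
\frac{\partial(P,\ell)}{\partial a_2}=\Bigl(\frac{364}{2025},-\frac{518}{6075}\Bigr),
\]
so the gradients $\nabla P$ and $\nabla\ell$ in $a$ are independent. Put $\varrho=\partial P/\partial P'=225^{-2}$ and $c=(1-\varrho)^{-1}\partial\ell/\partial P'$. The two forms are $\nabla P$ and $\nabla\ell+c\nabla P$. Let $F_1$ and $F_2$ be their values at $a'(0)$.

Fix $P'=15$ at the far right. Consider the map from $(x_1,\ldots,x_4)$ to the value of $P$ at the far left and the total of the four $\ell$. Column $j$ of its Jacobian at $0$ is $(\varrho^{j-1}F_1,\ F_2-c\varrho^{j-1}F_1)$. Any two of these columns are independent. The level set through $0$ is therefore a smooth surface whose tangent plane lies in no coordinate hyperplane. Take a curve in it whose tangent has no zero coordinate.
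\end{proof}

\section{Construction of the Cells}\label{app:cells}

We prove Proposition \ref{prop:cells} by first producing $K$ tied fits in continuous time. We then move to a grid with two weights, and finally perturb the data to obtain \eqref{eq:cell} exactly.

\subsection{A Family of Fits}

Work on $[0,28]$ with the measure $\mu_0$. Let $\bar\theta\in V_{\bar a}$ vanish at both ends and have rational slope increments $\kappa_1,\kappa_2,\kappa_3>0$, to be chosen shortly. Put
\[
\Phi(\theta)=\bigl(\theta(0),\ \theta(28),\ \ip{\theta}{1},\ \ip{\theta}{t},\ \|\theta\|^2\bigr),\qquad \Phi(\bar\theta)=(0,0,A_0,A_1,A_2).
\]
The numbers $A_i$ are rational.

Consider the functions with changepoints $a$ near $\bar a$ that follow the first line of $\bar\theta$ up to $a_1$ and its last line from $a_3$. They have four parameters, $a_1,a_2,a_3$ and $\theta(a_2)$. A derivative $\dot\theta$ with respect to these parameters vanishes outside $[a_1,a_3]$ and is linear on each side of $a_2$. Its jump at $a_i$ is $-\dot a_i$ times the slope increment there. The increments are non-zero, so every function in this four-dimensional space occurs as $\dot\theta$.

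As $1,t,\theta$ are independent on $[a_1,a_3]$, the equation $\Phi(\theta)=\Phi(\bar\theta)$ defines a smooth curve in the parameters. Call the resulting functions $\theta[x]$, with $\theta[0]=\bar\theta$, and their changepoints $a(x)$. Along the curve, $\dot\theta[x]$ is orthogonal to $1,t,\theta[x]$, and hence
\begin{equation}\label{eq:orth}
\ip{\dot\theta[x]}{(a_2(x)-t)_+}=0 .
\end{equation}
At $x=0$ the orthogonality conditions make the values of $\dot\theta$ at $9+,14-,14+,23-$ proportional to $(9,-18,10,-5)$. So $a'(0)$ is a non-zero multiple of $(9/\kappa_1,28/\kappa_2,5/\kappa_3)$.

The first four coordinates of $\Phi$ are independent linear functionals on $V_{\bar a}$. Let $\xi$ span their common kernel. Choose the $\kappa_i$ so that $\ip{\bar\theta}{\xi}\ne0$ and so that Lemma \ref{lem:geom} applies to $a(x)$. Each condition excludes only a closed, nowhere dense set. The first makes the derivative of $\Phi$ on $V_{a(x)}$ non-singular at $\theta[x]$ for small $x$.

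Let $I_i=[\bar a_i-1,\bar a_i+1]$. Choose a rational $\beta>0$ small enough for the following to hold under $\mu_0$, and under all late terms of any sequence of measures converging weakly to $\mu_0$.
\begin{itemize}
\item[(L)] If $\theta$ has at most three changepoints and $\|\theta-\bar\theta\|^2\le9\beta$, then it has one changepoint in each $I_i$, its slope increments are positive, and its four lines have bounded coefficients.
\end{itemize}
This is possible because on each $I_i$ the function $\bar\theta$ is at a positive distance from the linear functions, which forces a changepoint there. Then $\theta$ is linear on each of the four remaining intervals, with coefficients within $O(\sqrt\beta)$ of those of $\bar\theta$. The argument uses only finitely many Gram matrices on fixed intervals, and these converge under weak convergence.

\subsection{Tied Fits in Continuous Time}

For small $\delta>0$, option $k$ of cell $j$ will be modelled on $\theta[x_j(k\delta)]$. Fix $j$ and call this function $\theta_k$. It is convex, and $\theta_k-\bar\theta=O(\delta)$ uniformly. The $i$th changepoints of different options are distinct, with distances of exact order $\delta$.

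\begin{lemma}\label{lem:cont}
For sufficiently small $\delta$ there is a continuous function $y$ such that, under $\mu_0$:
\begin{enumerate}
\item[(i)] $\|y-\bar\theta\|^2<\beta$, and $\|y-\theta_k\|^2<\beta$ for all $k$;
\item[(ii)] for each changepoint $a$ of $\theta_k$, the residual $y-\theta_k$ is negative at $a$ and is orthogonal to $1$, $t$, $(a-t)_+$ and $1_{\{t<a\}}$;
\item[(iii)] the minimisers of $\|y-\theta\|^2+\beta|\tau|$, over all finite sets $\tau\subset(0,28)$, are exactly the $\theta_k$ with their own changepoints.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the twice-integrated data. Since $\theta_k-\bar\theta$ is orthogonal to linear functions, we can define
\[
S_k(c)=\int_0^c(c-t)(\theta_k-\bar\theta)\,dt=\int_c^{28}(t-c)(\theta_k-\bar\theta)\,dt .
\]
Let $S^-$ and $S^+$ be the first and second of these integrals with $\theta_k$ replaced by $\min_l\theta_l$. All these functions are $O(\delta)$ in the $C^2$ norm, and $S^\pm\le S_k$. The $\theta_l$ are convex and share their first and last lines. So $\min_l\theta_l=\theta_k$ up to the first changepoint of $\theta_k$, where $S^-=S_k$, and from its third changepoint on, where $S^+=S_k$. Also, \eqref{eq:orth} gives $\ip{\dot\theta[x]}{(c-t)_+}=O(|c-a_2(x)|)$. Integrating in $x$,
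\begin{equation}\label{eq:small}
S_k(c)=O(\delta^2)\qquad\text{when }|c-14|=O(\delta).
\end{equation}

Take a smooth partition of unity $\chi^-,\chi^+,\chi_0,\ldots,\chi_{K-1}$ with $\chi^-=1$ on $[0,11]$, $\chi^+=1$ on $[21,28]$, $\chi^\pm=0$ on $I_2$, and $\chi_k=1$ near the middle changepoint of $\theta_k$. We can arrange that its derivatives of order $i\le2$ are $O(\delta^{-i})$ within $O(\delta)$ of $14$, and $O(1)$ elsewhere. Let $\zeta\ge0$ be smooth and compactly supported in $(0,28)$, with $C^2$ norm at most $1$, and with $\zeta=\zeta'=0<\zeta''$ at all $3K$ changepoints. Set
\[
S=\chi^-S^-+\chi^+S^++\sum_k\chi_kS_k-\delta\zeta,\qquad y=\bar\theta+S''.
\]
By \eqref{eq:small}, $S''$ is $O(1)$ on an interval of length $O(\delta)$ and $O(\delta)$ elsewhere. This gives (i). We have $y-\theta_k=(S-S_k)''$, and $S-S_k$ vanishes near both ends. At each changepoint of $\theta_k$ it has a double zero with negative second derivative. This gives (ii).

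By (ii), $\|y-\theta_k\|^2=\|y\|^2-A_2$ for every $k$, so the $\theta_k$ have equal cost, which is below $4\beta$. Let $\theta$ have at most this cost. By (i), it satisfies the hypotheses of (L). So it has changepoints $c_i\in I_i$, with slope increments $\kappa_i'>0$. Writing $R_k(c)=\ip{y-\theta_k}{(c-t)_+}$, we get from (ii) that
\begin{equation}\label{eq:cert}
\|y-\theta\|^2=\|y-\theta_k\|^2+\|\theta-\theta_k\|^2-2\sum_{i=1}^3\kappa_i'R_k(c_i).
\end{equation}
Here $R_k=6(S-S_k)$. On $I_1$ and $I_3$ we have $R_k\le0$ for every $k$. At $c_2$, $S$ is at most a convex combination of the $S_k$, so $R_k(c_2)\le0$ for some $k$. For this $k$, \eqref{eq:cert} forces $\theta=\theta_k$.
\end{proof}

We now fix one $\delta$ that works for all four cells.

\subsection{Two Weights}

Fix a rational $p$ with $0<p<\min(\varepsilon,1)/2$, and put $\bar w=1+p(\omega-1)>0$. A \emph{grid measure} puts mass $6w_t/(N\bar w)$ at $t/N$, where $w_t\in\{1,\omega\}$. Least squares under a grid measure is the criterion \eqref{eq:cost} after rescaling time and cost by rational factors.

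\begin{lemma}\label{lem:weights}
Let $J=(a,b]$ have rational ends. Let $f$ be a rational polynomial such that $\sup_J|f-1|$ is below a positive constant depending only on $p$ and $\omega$. For all sufficiently large multiples $N$ of some integer, there is a grid measure on $J$ that integrates every quadratic exactly as $f\mu_0$ does. It has weight $1$ at the first three and last three points, and weight $\omega$ on at most a fraction $\varepsilon$ of the points.
\end{lemma}
\begin{proof}
Rescale $J$ to $(0,1]$ and let $n$ be its number of grid points. The set $Z\subseteq\{1,\ldots,n\}$ of points with weight $\omega$ must satisfy
\[
\sum_{t\in Z}t^i=T_i:=\frac1{\omega-1}\Bigl(\bar w\,n^{i+1}\int_0^1x^if(x)\,dx-\sum_{t=1}^nt^i\Bigr),\qquad i=0,1,2 .
\]
Each $T_i$ is a rational polynomial in $n$ with no constant term, so it is an even integer when $n$ is suitably divisible. Also $T_i=n^{i+1}\int x^i\pi(x)\,dx+O(n^i)$, where $\pi=(\bar wf-1)/(\omega-1)$ is uniformly close to $p$. In particular $T_0\le\varepsilon n$ for large $n$.

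Replace $\pi$ by $1/2$ on a short central interval $J_0$, and add a quadratic outside $J_0$ to restore its first three moments. If $J_0$ is short enough, the new $\pi$ takes values in $(0,1)$. Put $t$ in $Z$ when the integer part of $\sum_{s\le t}\pi(s/n)$ increases, and then remove the six end points from $Z$. Summation by parts shows that the $i$th equation has error $O(n^i)$. Within $nJ_0$, points alternately belong and do not belong to $Z$.

We remove the errors by $O(1)$ changes within $nJ_0$. First correct $i=0$ by adding or deleting $O(1)$ points. Then correct $i=1$, whose error is still $O(n)$, by moving $O(1)$ points through odd distances. The error for $i=2$ is now $O(n^2)$, and it is even because $t^2\equiv t\pmod 2$.

Let $u,v$ be odd with $|u|\ne|v|$ and $|u|,|v|\le cn$, for a small constant $c$. Take $t,t'\in Z$ with $t-t'=v-u$, and move them to $t+u$ and $t'-u$. This preserves the first two sums and changes the third by $2uv$. Every integer of size $O(n^2)$ is a sum of $O(1)$ such products $uv$: use $u$ near $cn$ until the remainder is $O(n)$, and then use $u=1$. Each change can be translated by an even distance so as to avoid the $O(1)$ points already altered.
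\end{proof}

\subsection{Tied Fits on a Grid}

\begin{lemma}\label{lem:grid}
There are grid measures on the four cells with a common $N$, sets $\tau_{jk}$ of three grid points of weight $1$, and real data, with the following properties.
\begin{enumerate}
\item[(i)] $\tau_{jk}$ has a rational transfer $(P_{j-1,k},P_{jk},\lambda_{jk})$, where $P_{0k}=P_{4k}=15$, $|\lambda_{jk}|<1/2$ and $\prod_j\lambda_{jk}=1/g$.
\item[(ii)] In cell $j$ the sets $\tau_{jk}$ are disjoint, and $\|\cdot\|$ is a norm on $\sum_kV_{\tau_{jk}}$.
\item[(iii)] In cell $j$, with both end values unconstrained, the optimal sets of grid changepoints are exactly the $\tau_{jk}$. Their least squares fits have $\Phi=(0,0,A_0,A_1,A_2)$, and the derivative of $\Phi$ on $V_{\tau_{jk}}$ is non-singular at these fits.
\end{enumerate}
Here $\Phi$ is computed with the grid measure. We may take $N$ to be arbitrarily large and divisible by any given integer.
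\end{lemma}
\begin{proof}
We build a sequence of approximations, marked by tildes, and show that any late term will do.

\emph{Transfers.} Under $\mu_0$, Lemma \ref{lem:geom} gives the relations in (i) with real changepoints and real transfers. In one cell, let $\nu_k$ be the function in \eqref{eq:transfer} for option $k$. Consider the $5K$ products of $\nu_k$ with the five hat functions that form the nodal basis of option $k$. We claim that they are linearly independent. Suppose that $\sum_k\nu_k\vartheta_k=0$, with $\vartheta_k$ in the space of option $k$. The options have disjoint changepoints, so each $\nu_k\vartheta_k$ is a single quadratic polynomial on $[0,28]$. It vanishes at the four zeros of $\nu_k$, so it is zero, and hence $\vartheta_k=0$.

Approximate the changepoints, the $P_{jk}$ and the nodal values of the $\nu_k$ by rationals. Keep $\nu_k(0)=1$, $P_{0k}=P_{4k}=15$ and $\prod_j\lambda_{jk}=1/g$. For a measure $f\mu_0$ on one cell, \eqref{eq:transfer} amounts to $5K$ linear equations for $f$, which $f=1$ satisfies up to errors tending to $0$. The Gram matrix of the approximating products is rational and has a non-singular limit. So we obtain an exact solution by adding to $1$ a rational combination of these products, and $f\to1$ uniformly.

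Partition each cell into intervals with rational ends, cutting at all the changepoints and letting the mesh tend to $0$. Apply Lemma \ref{lem:weights} on every interval with a common $N$. The products are quadratic on each interval, so \eqref{eq:transfer} holds exactly for the resulting grid measures. These measures converge weakly to $\mu_0$. This gives (i) and (ii).

\emph{Data.} Fix a cell. In nodal coordinates, $\Phi$ is a quadratic map whose coefficients converge to those under $\mu_0$. By the implicit function theorem there are $\tilde\theta_k\in V_{\tau_{jk}}$, converging to $\theta_k$, with the value of $\Phi$ and the non-singularity stated in (iii).

Consider the $6K+2$ functions $1$, $t$, $(a-t)_+$ and $1_{\{t<a\}}$, for $a\in\bigcup_k\tau_{jk}$. Their Gram matrix has a non-singular limit. So we can add a combination of them to $y$ to obtain data $\tilde y$ for which the orthogonality relations of Lemma \ref{lem:cont}(ii) hold exactly, for $\tilde\theta_k$ and the grid measure. The relations for $1$ and $t$ are the same for all $k$, because the $\tilde\theta_k$ share $A_0$ and $A_1$. The coefficients tend to $0$, so $\tilde y\to y$ uniformly. Thus $\tilde\theta_k$ is the least squares fit for $\tau_{jk}$, and its cost $\|\tilde y\|^2-A_2+3\beta$ does not depend on $k$.

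Define $\tilde R_k(c)=\ip{\tilde y-\tilde\theta_k}{(c-t)_+}$. For $a\in\tau_{jk}$, orthogonality gives
\[
\tilde R_k(c)=\ip{\tilde y-\tilde\theta_k}{(c-t)_+-(a-t)_+-(c-a)1_{\{t<a\}}} .
\]
The second function is non-negative and is supported between $a$ and $c$. The residual is eventually negative on a neighbourhood of $a$ of fixed size. So $\tilde R_k\le0$ on that neighbourhood.

\emph{Optimality.} Suppose that, along a subsequence, an optimal fit $\tilde\theta$ has a changepoint set that is not one of the $\tau_{jk}$. By Lemma \ref{lem:cont}(i), (L) eventually applies to $\tilde\theta$. A further subsequence then converges uniformly, together with its changepoints. The limit has cost at most that of the $\theta_k$ under $\mu_0$, so it equals some $\theta_k$ by Lemma \ref{lem:cont}(iii). The changepoints of $\tilde\theta$ therefore eventually lie where $\tilde R_k\le0$. Identity \eqref{eq:cert} holds on the grid too, and gives $\|\tilde\theta-\tilde\theta_k\|=0$. The two fits then have the same four lines, and so the same changepoints. This is a contradiction.
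\end{proof}

\subsection{Proof of Proposition \ref{prop:cells}}

\begin{proof}
We work in the rescaled units, in which $P^\circ=15$. For (a), use \eqref{eq:pair} with $a=g$ and $a=gB$. Each segment is a cell with zero data, whose only option is to have no changepoints. Its weights come from Lemma \ref{lem:weights} with $f=1$, using the same $N$ as in Lemma \ref{lem:grid}. Then \eqref{eq:square} is \eqref{eq:cell} with $\cC^*=0$, and any changepoint costs at least $\beta$.

For (b), fix the grid, weights and options of Lemma \ref{lem:grid}. This fixes the shapes. There are finitely many changepoint sets in each cell. So we can choose a rational $\Delta\in(0,\beta]$ such that \eqref{eq:gap} holds, with $\cC^*=\|y\|^2-A_2+3\beta$, for all data $y$ in a neighbourhood of $\tilde y$. It remains to find rational data in this neighbourhood that satisfy \eqref{eq:cell}.

For cell $j$ and option $k$, omit the constants $\cC^*$, $E_k$ and $E_k'$ from the right-hand side of \eqref{eq:cell}. By \eqref{eq:square}, what is left has the form
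\[
G_{\tau_{jk}}(\phi-l_{jk},\psi-r_{jk})+m_{jk},
\]
where $l_{jk}$, $r_{jk}$ and $m_{jk}$ are rational and tend to $0$ with $(\rho,\eta)$. If $\rho$ and $\eta$ are small, the inverse function theorem gives real functions $\hat\theta_{jk}\in V_{\tau_{jk}}$, close to the fits of Lemma \ref{lem:grid}, with
\[
\Phi(\hat\theta_{jk})=(l_{jk},\ r_{jk},\ A_0,\ A_1,\ A_2-m_{jk}).
\]

To make them rational we let the last coordinate vary. Write $e_{jk}=A_2-m_{jk}-\|\hat\theta_{jk}\|^2$, and for each $k$ require only that $\sum_{j=1}^4e_{jk}=0$. The first four coordinates confine $\hat\theta_{jk}$ to a rational line. In a suitable rational parameter $z_j$ on this line, $\|\hat\theta_{jk}\|^2$ equals $b_jz_j^2$ plus a rational constant, with $b_j>0$ rational. The requirement becomes
\[
b_1z_1^2+b_2z_2^2+b_3z_3^2+b_4z_4^2=b_0,
\]
with $b_0$ rational. Our real solution has $z_j\ne0$, by the non-singularity of $\Phi$, so $b_0>0$.

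Meyer's theorem states that a non-degenerate indefinite rational quadratic form in at least five variables has a non-trivial rational zero \cite[Chapter IV, Section 3.2]{Serre}. Hence this ellipsoid has a rational point. Rational lines through that point show that its rational points are dense. We can therefore take the $\hat\theta_{jk}$ to be rational, with the $e_{jk}$ as small as we wish. At the boundary after cell $j$, set $E_k=-\sum_{i\le j}e_{ik}$. This vanishes at both outer boundaries, and can be made at most $\eta^2$ in modulus in either system of units.

Finally, in cell $j$ we need data whose projection onto $V_{\tau_{jk}}$ is $\hat\theta_{jk}$ for every $k$. This prescribes the inner products of the data with $1$, $t$ and the $3K$ functions $(a-t)_+$. By Lemma \ref{lem:grid}(ii) these are independent rational equations, and $\tilde y$ nearly satisfies them. So they have a rational solution near $\tilde y$. Equation \eqref{eq:proj} now gives \eqref{eq:cell}.
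\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:prog}}\label{app:prog}

\begin{proof}
Let $M=g^r$ be the least power of $g$ exceeding $T+\sum_iv_i$, and put $v_{m+1}=-T$. For $i\le m+1$ compute the integer $\hat v_i\in[0,M)$ with
\[
B^r\hat v_i\equiv K^{r(m+2-i)}v_i\pmod M .
\]
The program has $m+1$ rounds. Round $i$ consists of the following.
\begin{enumerate}
\item Multiply $r$ times by $g/B$.
\item Apply a group of $r$ vectors whose entries for $k\ge1$ are the base-$g$ digits of $\hat v_i$, least significant first. The entries for $k=0$ are zero, except in round $m+1$, where they are the same digits.
\item Repeat $r$ times: apply a group with the single vector $d_k=k$, and multiply by $gB/K$.
\end{enumerate}
The program ends with a group with the single vector $d_k=-k$.

Let $x_i\in\{0,1\}$ record whether the digits of $\hat v_i$ are used, so that $x_{m+1}=1$. Write the register after round $i$ as $Z_i/M$, with $Z_0=0$. Steps 1 and 2 take $Z_{i-1}/M$ to $(Z_{i-1}+x_iB^r\hat v_i)/(MB^r)$. One repetition in step 3 is $z\leftarrow B(z+k)/K$. For $j=r,\ldots,1$ it takes $X/(MB^j)$ to $X'/(MB^{j-1})$, where
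\begin{equation}\label{eq:digit}
KX'=X+kMB^j .
\end{equation}
So, whatever the choices, all these numerators lie in $\mathbb Z[1/K]$, and $K^rZ_i\equiv Z_{i-1}+x_iB^r\hat v_i$ modulo $M$ in that ring. It follows that
\[
Z_{m+1}\equiv\sum_{i=1}^mx_iv_i-T\pmod M .
\]
If the program accepts, then $Z_{m+1}=kM$ for an integer $k$. As $K$ and $M$ are coprime, $M$ divides $\sum_ix_iv_i-T$, which must then be zero.

Conversely, take $x_1,\ldots,x_m$ from a solution. Since $MB$ and $K$ are coprime, each $k$ in \eqref{eq:digit} can be chosen to make $X'$ an integer. Then $Z_{m+1}/M$ is an integer. All three steps preserve the bound $0\le z\le2B$, and $2B<K$. So the last group can take the register to zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

We truncate the functions $U_k$, so that a single inequality covers every segmentation of a cell.

\begin{proof}
At each boundary put $W(\phi)=\min\{\gamma,\min_kU_k(\phi)\}$, so that $-\eta^2\le W\le\gamma$. Since the quadratic part of \eqref{eq:cell} is positive definite, there are constants $b,b'>0$, depending only on the shapes and $K$, with
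\begin{equation}\label{eq:coercive}
\cC_{\tau_k}(\phi,\psi)-\cC^*\ge b(\psi-c_k')^2-b'\eta^2 .
\end{equation}
Choose $\gamma<\min\{\Delta/2,\ b\rho^2/8\}$ so small that, when $\eta^2\le\gamma$, the inequality $U_k(\phi)\le\gamma$ implies $|\phi-c_k|<\rho/2$. For one cell, consider
\[
D=\cC_\tau(\phi,\psi)-\cC^*+W'(\psi)-W(\phi).
\]
If $\tau$ is not an option, then $D\ge\Delta-\gamma-\eta^2>0$. If $\tau=\tau_k$ there are three cases.
\begin{itemize}
\item If $W'(\psi)=U_k'(\psi)$, then $D$ is the sum of $U_k(\phi)-W(\phi)\ge0$ and the square term in \eqref{eq:cell}.
\item If $W'(\psi)=\gamma<U_k'(\psi)$, then \eqref{eq:coercive} gives $D\ge b(\gamma-\eta^2)/P_k'-b'\eta^2$, which is positive for small $\eta$.
\item Otherwise the right boundary is linked, and $U_l'(\psi)\le\gamma$ for some $l\ne k$. Then $|\psi-c_k'|>\rho/2$, so $D\ge b\rho^2/4-\gamma-(b'+1)\eta^2$, which is positive for small $\eta$.
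\end{itemize}
Thus $D\ge0$. Equality holds exactly when $\tau=\tau_k$, the square vanishes, and $W$ agrees with $U_k$ at both ends.

The left-hand side of \eqref{eq:chain} is $W(\phi_0)$ plus the sum of $D$ over the cells. The first boundary is free, so $W(\phi_0)\ge0$, with equality only at $\phi_0=0$. At a linked boundary the sets $\{U_k\le\gamma\}$ are disjoint. This proves \eqref{eq:chain} and the necessity of the conditions.

Conversely, suppose that the conditions hold. As $|\lambda_k|\le1/2$ and $|d_k|\le K$, induction gives $|\phi_j-c_k|\le K\eta$ at every boundary. For small $\eta$ this implies $W(\phi_j)=U_k(\phi_j)$, so every $D$ is zero. None of the bounds on $\eta$ depends on $J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Fix a rational $\eta$ small enough for Proposition \ref{prop:cells} and Lemma \ref{lem:chain}. This gives a finite list of cells that depends only on $\omega$ and $\varepsilon$. Given the program of Lemma \ref{lem:prog}, use a pair for each multiplication and a block for each digit vector. Link the boundaries between blocks in the same group, and leave the other outer boundaries free.

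Append a final cell with zero data and unit weights. Make it long enough that a line starting at $\phi$ costs at least $(P^\circ+1)\phi^2$. A changepoint in it costs $\beta>\gamma$. So its least cost is at least $\min\{\gamma,P^\circ\phi^2\}$, with equality only at $\phi=0$. Let $q$ be the sum of the $\cC^*$ over the other cells, plus $\beta$ for each boundary between cells. By Lemma \ref{lem:chain}, every fit with changepoints at all these boundaries costs at least $q$. The value $q$ is attained if and only if the program accepts.

We now force these changepoints. In an optimal fit to any data, the residual at a time of weight $1$ is at most $\sqrt{3\beta}$ in modulus. Otherwise we could fit that point exactly, leaving the other fitted values unchanged, with at most three more changepoints. Let $Z$ be linear on each cell and alternately $0$ and $1$ at the boundaries. Add $HZ$ to the data, for an integer $H$. Since the list of cells is finite, one value of $H$ makes the second difference of the data exceed $4\sqrt{3\beta}$ in modulus at every boundary between cells. The three observations involved have weight $1$, so every optimal fit changes slope there. For fits with these changepoints, adding $HZ$ to both data and fit does not alter the cost. So the overall minimum is at most $q$ if and only if the program accepts.

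The data take values in a fixed finite set of rationals. Multiply them by a suitable fixed integer, multiply $\beta$ and $q$ by its square, and add a constant to the data. This gives an integer penalty and data in $\{0,\ldots,Y\}$. The length $n$ is at most a constant times the size of the program, which proves NP-hardness.

The fits that attain $q$ all have the same, known, number of changepoints, and these lie at times of weight $1$. This proves the two variants mentioned after the theorem.

For the last claim, the exponential time hypothesis implies that 3-SAT with $c$ clauses cannot be solved in time $2^{o(c)}$ \cite{IPZ}. The standard reduction turns such a formula into a Subset Sum instance with $O(c)$ numbers of $O(c)$ bits \cite[Section 34.5.5]{CLRS}. Our series then has $n=O(c^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cpop}}\label{app:cpop}

\begin{proof}
Repeat the block with $d_k=k$ and free outer boundaries, and add $HZ$ as above. A block has four cells, so the series is periodic and $Z=0$ at the end of each block. The forcing argument does not alter the last fitted value, so it applies to the minimisation that defines $f^t(\phi)$.

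After $j$ blocks, Lemma \ref{lem:chain} gives $f^t(\phi)\ge q_j-\min\{\gamma,P^\circ\phi^2\}$ for a constant $q_j$. Equality holds exactly at the points $\phi=\eta\sum_{i=1}^jk_ig^{i-j-1}$ with $0\le k_i<K$, and there are at least $g^j$ of these. At such a point $f^t(\phi)\le q_j\le\min f^t+\gamma$, and $\gamma<\beta$. Any $\tau$ attaining $f^t(\phi)$ there consists of options, and these determine the $k_i$ and hence $\phi$. Finally, rescale to integers as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}\label{app:equal}

Here the penalties exclude unwanted segmentations and fix the constants in \eqref{eq:cell}, so only the transfers and the linear terms need attention.

\begin{proof}
With unit weights, a segment of length $s\ge2$ has
\[
G(\phi,\psi)=\tfrac16\{(3s-b)(\phi^2+\psi^2)+2b\phi\psi\}+\tfrac12(\psi^2-\phi^2),\qquad b=s-1/s .
\]
Put $P=(p-1)/2$ and $P'=(p'-1)/2$. The form $G-P\phi^2+P'\psi^2$ is singular exactly when $(3s-b-3p)(3s-b+3p')=b^2$, which is \eqref{eq:arrow}. So $p\xrightarrow{s}p'$ gives the transfer $(P,P',\lambda)$, with
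\[
\lambda=-\frac{s^2-1}{2s^2+1+3sp'}\in(-\tfrac12,0).
\]

The segmentations $\mathsf{ACB}$ and $\mathsf{BCA}$ both have length $885$. Their only common interior changepoints are $372$ and $513$. Cut at these points to get three cells with two options each, and link the two inner boundaries. Follow them by a cell with zero data whose single option is $\mathsf C$, and leave the remaining boundaries free. Under either option, this block has transfer $(35,35,\Lambda)$, with the same rational $\Lambda$ satisfying $0<|\Lambda|<1$.

In a cell with two options, the four end values of the two least squares fits are independent linear functionals of the data. To see this, note that the functionals for $\tau_k$ are represented by the elements of $V_{\tau_k}$ orthogonal to its interior hat functions. An element common to both options is linear, because they share no changepoint. One of the options has at least two interior hat functions, and a linear function orthogonal to them vanishes at their two distinct centroids. So the common element is zero.

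Take $\rho=\Delta=1$ and a rational $\eta$ small enough for Lemma \ref{lem:chain}. For any rational $d_0,d_1\in[-1,1]$, we can use \eqref{eq:proj} and a linear system of fixed size to find data that give \eqref{eq:cell} up to a constant for each option, with all $E_k=0$. We equalise these constants by a non-negative penalty on the first segment of one option. All other segments of the options have penalty zero.

Given a Subset Sum instance, put $M=T+\sum_iv_i$ and use $m+1$ blocks. In the first cell of block $i\le m$, take $d_0=0$ and $d_1=\Lambda^{i-1}v_i/M$. In the first cell of block $m+1$, take $d_0=d_1=-\Lambda^mT/M$. Take $d=0$ elsewhere. End with one segment with zero data and zero penalty, long enough that a line starting at $\phi$ costs at least $36\phi^2$.

Let $q$ be the sum of the $\cC^*$, and give every segment not yet mentioned the penalty $|q|+1$. A fit of cost at most $q$ must use an option in every cell, so condition \eqref{eq:gap} is not needed. By Lemma \ref{lem:chain}, such a fit exists if and only if some choice of options $x_i\in\{0,1\}$ makes the fitted value at the end of the last block,
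\[
\eta\Lambda^{m+1}\Bigl(\sum_{i=1}^mx_iv_i-T\Bigr)\Big/M,
\]
equal to zero. All the numbers can be computed in polynomial time, and membership of NP follows as in Section \ref{sec:model}.
\end{proof}

\end{document}
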